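\documentclass[aps,prx,onecolumn,notitlepage,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A short proof of the error bound for the Classical-to-Quantum decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Classical-to-Quantum decoder of Nakata, Matsuura, and Koashi turns decoding measurements for two bases into a decoder for any finite-dimensional quantum error correcting code. Their main theorem bounds its error by the two classical errors and a term that measures the failure of complementarity. We prove this theorem, for the same decoder and for arbitrary bases and measurements, from one operator identity and one triangle inequality for vectors. The proof also gives a sharper bound on the entanglement infidelity, which a qubit example attains to leading order. We then give a short proof of their error bounds for the Hayden-Preskill protocol with Haar random dynamics, without their assumptions on the initial state and the system sizes.
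\end{abstract}

\maketitle

\section{Introduction}

Quantum information survives noise when classical information in two complementary bases does. This principle underlies Calderbank-Shor-Steane codes~\cite{CS,Steane}. It also yields decoders for codes with no stabilizer structure: one coherently performs a measurement that reads the first basis, and then uses a measurement that reads the second to repair the phases~\cite{Koashi,RB,Renes10,Renes16}.

Nakata, Matsuura, and Koashi (NMK)~\cite{NMK} developed this construction for an arbitrary pair of bases and named it the \emph{Classical-to-Quantum (C-to-Q) decoder}. Their main theorem bounds its error by a sum of three terms, two for the classical errors and one for the bases. Their proof is a hybrid argument. It introduces an ideal copying isometry on the reference system and an intermediate mixture of entangled states, and then estimates three trace distances by three separate arguments.

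To our knowledge, that is the only existing proof of the full statement. The closest short argument is the earlier one of Renes~\cite{Renes16}. It also passes through ideal isometries on the reference system, and it is restricted to Fourier-conjugate bases. A small error $\Delta$ in the second basis contributes about $\sqrt{2\Delta}$ there, where NMK have $\sqrt{\Delta}$. Recently, Utsumi \emph{et al.}~\cite{Utsumi} obtained recovery bounds for irreducible families of measurements, well beyond complementarity. Their decoder is the pretty good recovery map, which is built from the noisy state rather than from the given measurements, so their bound concerns a different channel.

In this paper, we prove the theorem of NMK with no hybrid argument. We contract the decoder directly with the target entangled state. This bounds the entanglement fidelity from below by the squared length of a single projected vector. Splitting that vector into three pieces gives the three terms of the theorem, and the trace distance enters only in the last line.

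Some ingredients are borrowed. The operators $K$ and $P$ below occur in Ref.~\cite{NMK}, and $P$ also in Ref.~\cite{Renes16}. The contraction is a form of the calculation behind one-bit teleportation~\cite{ZLC}. Estimating successive tests by Euclidean geometry is familiar from quantum union bounds~\cite{Sen,Gao,OV}. Our contribution is to see that the fidelity of this decoder has such a form for any two bases. The only result from quantum information theory that we quote is the Fuchs--van de Graaf inequality.

We also revisit the application of the decoder to the Hayden-Preskill protocol~\cite{HP}. The analysis of NMK uses $\epsilon$-nets, concentration of measure, and second moments of the Haar measure. It needs two assumptions, which they expected to be removable. We replace it by a first moment and a symmetry argument, which remove both.

Section~\ref{S:pre} fixes the notation, and Sec.~\ref{S:main} states the results. The proof of the main theorem is in Sec.~\ref{S:thm1}. Section~\ref{S:HP} treats the Hayden-Preskill protocol and is not needed for that proof. Section~\ref{S:end} concludes.

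\section{Preliminaries}\label{S:pre}

\subsection{Notation}

All Hilbert spaces are finite-dimensional, bases are orthonormal, and logarithms are to base $2$. Superscripts label systems, and identity factors are left implicit. We write $\|\cdot\|$ for the norm of a vector and $\|\cdot\|_p$ for the Schatten norms. Negative powers of a positive semidefinite operator are taken on its support.

The logical system $A$ and the reference $R$ have dimension $d$. Let $\pi=I^A/d$, and let $\Phi=\ketbra{\Phi}{\Phi}^{AR}$ be maximally entangled. For a unit vector $\ket{v}$ in $A$, put
\begin{equation}
\ket{v^*}^R:=\sqrt d\,\bra{v}^A\ket{\Phi}^{AR},\qquad [v]:=\ketbra{v^*}{v^*}^R .
\end{equation}
Then $\braket{v^*}{w^*}=\braket{w}{v}$ and $\bra{v^*}^R\ket{\Phi}^{AR}=\ket{v}/\sqrt d$. Hence, for a channel $\cT^{A\to C}$ and an operator $X^C$,
\begin{equation}
\tr\bigl[(X\otimes[v])\,\cT(\Phi)\bigr]=\frac1d\tr\bigl[X\,\cT(\ketbra{v}{v})\bigr]. \label{E:steer}
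\end{equation}

\subsection{Decoding errors}

Let $\cT^{A\to C}$ be the encoding channel followed by the noise. For a basis $W=\{\ket{j_W}\}_{j=0}^{d-1}$ of $A$ and a POVM $M_W=\{M_{W,j}\}_{j=0}^{d-1}$ on $C$, the classical decoding error is
\begin{equation}
\Delta_W:=1-\frac1d\sum_j\tr\bigl[M_{W,j}\,\cT(\ketbra{j_W}{j_W})\bigr].
\end{equation}
For a decoding channel $\cD^{C\to A}$, the quantum decoding error and the entanglement fidelity are
\begin{equation}
\Delta_{\rm q}:=\tfrac12\bigl\|\Phi-\cD\circ\cT(\Phi)\bigr\|_1,\qquad
f:=\bra{\Phi}\cD\circ\cT(\Phi)\ket{\Phi}.
\end{equation}
The Fuchs--van de Graaf inequality~\cite{FvG} gives
\begin{equation}
\Delta_{\rm q}\le\sqrt{1-f}. \label{E:FvG}
\end{equation}

\section{Main results}\label{S:main}

We recall the decoder and state its error bound in Sec.~\ref{S:CtoQ}. Sections~\ref{S:PGM} and~\ref{S:HPstate} concern a particular choice of measurements and its use in the Hayden-Preskill protocol.

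\subsection{The Classical-to-Quantum decoder}\label{S:CtoQ}

\subsubsection{Construction and error bound}

Fix bases $E,F$ of $A$ and $d$-outcome POVMs $M_E,M_F$ on $C$. The decoder of Ref.~\cite{NMK} has two stages.

The first stage writes the outcome of $M_E$ coherently into a fresh system $A$. Take a Naimark extension $M_{E,j}=V^\dagger\hat M_jV$, with an isometry $V^{C\to C'}$ and a projective measurement $\{\hat M_j\}$ on $C'$. Choose unit vectors $\ket{e_0}^{C'}$ in the range of $V$ and $\ket{e_0'}^C$ in $C$. The channel $\cR_E^{C\to CA}$ applies the isometry
\begin{equation}
R_E=\Bigl(V^\dagger\otimes\ket{e_0}^{C'}+\ket{e_0'}^C\otimes(I-VV^\dagger)\Bigr)\Bigl(\sum_j\hat M_j\otimes\ket{j_E}^A\Bigr)V
\end{equation}
and discards $C'$. Since $\bra{e_0}(I-VV^\dagger)=0$, one of its Kraus operators is
\begin{equation}
K:=\bra{e_0}^{C'}R_E=\sum_jM_{E,j}\otimes\ket{j_E}^A. \label{E:K}
\end{equation}
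We use nothing else about $\cR_E$.

The second stage measures $C$ with $M_F$ and corrects the phases on $A$:
\begin{equation}
\cQ_F(\rho^{CA})=\sum_l\Theta_l\tr_C[M_{F,l}\,\rho^{CA}]\,\Theta_l^\dagger,\qquad
\Theta_l=\sum_je^{i\theta_{jl}}\ketbra{j_E}{j_E}.
\end{equation}
Here $\theta_{jl}=\arg\braket{j_E}{l_F}$, chosen arbitrarily when the overlap vanishes.

\begin{definition}[C-to-Q decoder~\cite{NMK}]
The C-to-Q decoder is the channel $\cD_{\rm CtoQ}=\cQ_F\circ\cR_E$.
\end{definition}

The failure of complementarity is measured by
\begin{equation}
\Xi_{EF}:=\sum_l\tr\bigl[M_{F,l}\,\cT(\pi)\bigr]\,(1-c_l^2),\qquad
c_l:=\frac1{\sqrt d}\sum_j|\braket{j_E}{l_F}|\le1 .
\end{equation}
The number $c_l^2$ is the Bhattacharyya quantity $F_{BC}({\rm unif}_d,p_l)$ of Ref.~\cite{NMK}. The weights in $\Xi_{EF}$ sum to one, so $\Xi_{EF}\le1-\min_lc_l^2$. In particular, $\Xi_{EF}=0$ for mutually unbiased bases (MUBs).

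\begin{theorem}[Main theorem of Ref.~\cite{NMK}]\label{T:main}
For any channel $\cT^{A\to C}$, any bases $E,F$, and any $d$-outcome POVMs $M_E,M_F$, the C-to-Q decoder satisfies
\begin{equation}
\Delta_{\rm q}\le\sqrt{\Delta_E(2-\Delta_E)}+\sqrt{\Delta_F}+\sqrt{\Xi_{EF}}. \label{E:main}
\end{equation}
\end{theorem}

\subsubsection{Implications of the proof}

Our proof charges for the failure of complementarity only when $M_F$ answers correctly. Define
\begin{equation}
r_l:=\frac1d\tr\bigl[M_{F,l}\,\cT(\ketbra{l_F}{l_F})\bigr],\qquad
\Xi':=\sum_lr_l\,(1-c_l^2).
\end{equation}
From $\ketbra{l_F}{l_F}/d\le\pi$ and from $r_l\le1/d$, respectively, we get
\begin{equation}
\Xi'\le\Xi_{EF},\qquad \Xi'\le1-\frac1d\sum_lc_l^2. \label{E:Xi}
\end{equation}
The second bound depends on the bases alone.

\begin{corollary}[of the proof]\label{C:sharp}
In the setting of Theorem~\ref{T:main},
\begin{equation}
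\Delta_{\rm q}^2\le1-f\le\Delta_E+\Bigl(\sqrt{\Delta_E(1-\Delta_E)}+\sqrt{\Delta_F}+\sqrt{\Xi'}\Bigr)^2. \label{E:sharp}
\end{equation}
If $E$ and $F$ are MUBs, then $\Delta_{\rm q}^2\le3\Delta_E+2\Delta_F$.
\end{corollary}

For MUBs, this gives $\Delta_{\rm q}\le\sqrt{5\max\{\Delta_E,\Delta_F\}}$, where Ref.~\cite{NMK} has $1+\sqrt2$ in place of $\sqrt5$. An example in Sec.~\ref{S:cor} attains the bound on $1-f$ in Eq.~\eqref{E:sharp} to leading order. We make no such claim for $\Delta_{\rm q}$.

\subsection{Projection-based pretty good measurements}\label{S:PGM}

Given a basis $W$, let $\Pi_j$ project onto the support of $\tau_j:=\cT(\ketbra{j_W}{j_W})$, and let $\Pi=\sum_j\Pi_j$. The projection-based pretty good measurement (pPGM) is $M_{W,j}=\Pi^{-1/2}\Pi_j\Pi^{-1/2}$, completed arbitrarily on the kernel of $\Pi$. The following bound comes from the analysis of Holevo and of Schumacher and Westmoreland~\cite{Holevo,SW}, and is also derived in Ref.~\cite{NMK}. We prove it in Sec.~\ref{S:prop}.

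\begin{proposition}\label{P:PGM}
The pPGM satisfies $\Delta_W\le\frac1d\sum_{i\ne j}\tr[\Pi_i\tau_j]$.
\end{proposition}

\subsection{Decoding the Hayden-Preskill protocol}\label{S:HPstate}

Let $A$ consist of $k\ge1$ qubits, so that $d=2^k$. An $N$-qubit black hole $B_{\rm in}$ shares a pure state $\xi$ with its past radiation $B_{\rm rad}$. A Haar random unitary $U$ acts on $S=AB_{\rm in}$. The system $S$ is then divided into new radiation $S_{\rm rad}$ of $\ell$ qubits and a remainder $S_{\rm in}$. The decoder knows $U$ and $\xi$ and holds $C=S_{\rm rad}B_{\rm rad}$, so
\begin{equation}
\cT(\rho^A)=\tr_{S_{\rm in}}\bigl[U(\rho^A\otimes\xi^{B_{\rm in}B_{\rm rad}})U^\dagger\bigr].
\end{equation}
Let $H_2:=-\log\tr[(\xi^{B_{\rm in}})^2]$ and $\ell_{\rm th}:=k+(N-H_2)/2$.

\begin{theorem}\label{T:HP}
Let $U$ be Haar random. For all $N$, $k\ge1$, $0\le\ell\le N+k$, and $\xi$, the pPGM for any fixed basis $W$ satisfies
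\begin{equation}
\E_U[\Delta_W]\le4^{\ell_{\rm th}-\ell}. \label{E:HPc}
\end{equation}
The C-to-Q decoder built from the pPGMs for any fixed pair of MUBs satisfies
\begin{equation}
\E_U[\Delta_{\rm q}]\le\sqrt5\;2^{\ell_{\rm th}-\ell}. \label{E:HPq}
\end{equation}
\end{theorem}

NMK prove bounds of this form asymptotically, along sequences of protocols~\cite[Sec.~V]{NMK}. They assume that ${\rm rank}(\xi^{B_{\rm in}})$ times the least nonzero eigenvalue of $\xi^{B_{\rm in}}$ has limit inferior above $1/2$, and that $(N+k-\ell)2^{-k-2(\ell-\ell_{\rm th})}\to0$. Their prefactors are at least $1$ and $1+\sqrt2$, respectively, so Theorem~\ref{T:HP} implies their result.

\section{Proofs of Theorem~\ref{T:main}, Corollary~\ref{C:sharp}, and Proposition~\ref{P:PGM}}

\subsection{Proof of Theorem~\ref{T:main}}\label{S:thm1}

The decoder sees only the phases of $\ket{l_F}$ in the basis $E$. We therefore compare $\ket{l_F}$ with the unit vector that has the same phases and flat amplitudes:
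\begin{equation}
\ket{u_l}:=\frac1{\sqrt d}\sum_je^{i\theta_{jl}}\ket{j_E},\qquad\braket{u_l}{l_F}=c_l .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $\psi$ be a unit vector that purifies $\cT(\Phi)$. With a register $L$ for the outcome of $M_F$, set
\begin{equation}
\begin{aligned}
P&=\sum_jM_{E,j}\otimes[j_E], &\qquad J&=\sum_l\sqrt{M_{F,l}}\otimes\ket{l}^L,\\
\Pi_F&=\sum_l\ketbra{l}{l}^L\otimes[l_F], &\qquad \Pi_u&=\sum_l\ketbra{l}{l}^L\otimes[u_l].
\end{aligned}
\end{equation}
Then $0\le P\le I$, $J$ is an isometry, and $\Pi_F$ and $\Pi_u$ are projections.

Contracting the decoder with the target state gives
\begin{equation}
\bra{\Phi}^{AR}\,\Theta_lK=\frac1{\sqrt d}\sum_je^{i\theta_{jl}}M_{E,j}\otimes\bra{j_E^*}^R=\bra{u_l^*}^RP. \label{E:key}
\end{equation}
The other Kraus operators of $\cR_E$ contribute nonnegative terms to $f$, so
\begin{equation}
f\ge\sum_l\bigl\|\sqrt{M_{F,l}}\,\bra{\Phi}\Theta_lK\psi\bigr\|^2=\|\Pi_uJP\psi\|^2. \label{E:fid}
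\end{equation}

Write $P\psi=p\psi+\eta$ with $\eta\perp\psi$, and put $t=\|\eta\|$. By Eq.~\eqref{E:steer}, $p=1-\Delta_E$. Also $p^2+t^2=\|P\psi\|^2\le1$. Now split
\begin{equation}
JP\psi=J\eta+p\,(I-\Pi_F)J\psi+p\,\Pi_FJ\psi. \label{E:split}
\end{equation}
Equation~\eqref{E:steer} and the identity $[l_F](I-[u_l])[l_F]=(1-c_l^2)[l_F]$ give
\begin{equation}
\|(I-\Pi_F)J\psi\|^2=1-\sum_lr_l=\Delta_F,\qquad
\|(I-\Pi_u)\Pi_FJ\psi\|^2=\sum_lr_l(1-c_l^2)=\Xi'.
\end{equation}
Apply $I-\Pi_u$ to Eq.~\eqref{E:split}. The triangle inequality yields $\|(I-\Pi_u)JP\psi\|\le t+s$, where $s:=\sqrt{\Delta_F}+\sqrt{\Xi'}$. By Eq.~\eqref{E:fid} and Pythagoras' theorem, $f\ge p^2+t^2-(t+s)^2$. Hence
\begin{equation}
1-f\le1-p^2+2ts+s^2\le\bigl(\sqrt{1-p^2}+s\bigr)^2. \label{E:last}
\end{equation}
Since $1-p^2=\Delta_E(2-\Delta_E)$ and $\Xi'\le\Xi_{EF}$, Eq.~\eqref{E:FvG} completes the proof.
\end{proof}

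NMK also allow the first stage to be the isometry $K+(I-\sum_jM_{E,j}^2)^{1/2}\otimes\ket{\rm fail}$, where $\ket{\rm fail}$ is an extra state of $A$. The added term is annihilated by $\bra{\Phi}\Theta_l$, so the proof covers this version as well.

\subsection{Proof of Corollary~\ref{C:sharp}}\label{S:cor}

\begin{proof}
Since $P^2\le P$, we have $t^2\le p-p^2=\Delta_E(1-\Delta_E)$. Insert this and $1-p^2=\Delta_E+\Delta_E(1-\Delta_E)$ into the first inequality of Eq.~\eqref{E:last} to get Eq.~\eqref{E:sharp}. For MUBs, use $\Xi'=0$ and $(x+y)^2\le2x^2+2y^2$.
\end{proof}

To see that the bound on $1-f$ is sharp to leading order, we adapt the rotation example of Ref.~\cite{OV}. Let $\cT$ be the identity on a qubit, and let $B(\phi)$ be the computational basis rotated by $\phi$ in the real plane. For small $\alpha,\beta,\gamma\ge0$, take $E=B(0)$ and $F=B(\pi/4+\gamma)$. Let $M_E$ and $M_F$ measure in $B(-\alpha)$ and $B(\pi/4+\gamma+\beta)$, respectively. Then $\{\ket{u_l}\}=B(\pi/4)$ and
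\[
\Delta_E=\sin^2\alpha,\qquad\Delta_F=\sin^2\beta,\qquad\Xi'=\cos^2\beta\,\sin^2\gamma .
\]
Here $K$ is an isometry, so Eq.~\eqref{E:fid} is an equality. On $\psi=\ket{\Phi}$, the operator $P$ acts as $\cos\alpha$ times the rotation of $C$ by $-\alpha$. Therefore $f=\cos^2\alpha\,\cos^2(\alpha+\beta+\gamma)$. Both $1-f$ and the right-hand side of Eq.~\eqref{E:sharp} equal $\alpha^2+(\alpha+\beta+\gamma)^2$ up to terms of fourth order.

\subsection{Proof of Proposition~\ref{P:PGM}}\label{S:prop}

\begin{proof}
We have $\tau_j=\Pi_j\tau_j\Pi_j$, and the support of $\tau_j$ lies in that of $\Pi$. The inequalities $y^2\ge2y-1$ and $2x^{-1/2}\ge3-x$ for $x>0$ give
\[
\tr[\tau_jM_{W,j}]=\tr\bigl[\tau_j(\Pi_j\Pi^{-1/2}\Pi_j)^2\bigr]
\ge2\tr[\tau_j\Pi^{-1/2}]-1\ge2-\tr[\tau_j\Pi]=1-\sum_{i:\,i\ne j}\tr[\Pi_i\tau_j].
\]
Averaging over $j$ proves the claim.
\end{proof}

\section{Decoding errors in the Hayden-Preskill protocol}\label{S:HP}

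NMK bound $\Pi_i$ by $\tau_i$ divided by its least nonzero eigenvalue, and must then control that eigenvalue. We keep $\Pi_i$ and average over the other codeword, as is usual in random coding~\cite{Holevo,SW}. What remains is the overlap of $\Pi_i$ with $\xi^{B_{\rm rad}}$, which we bound first.

\subsection{The support of a random codeword}

\begin{lemma}\label{L:support}
Let $\lambda_1,\dots,\lambda_r>0$ sum to one, and let $\Lambda^Z=\sum_m\lambda_m\ketbra{m}{m}$ with orthonormal $\ket{m}$. Let $\ket{\varphi_1},\dots,\ket{\varphi_r}$ be random unit vectors in $XY$ whose joint distribution is invariant under permutations. Let $\Pi_\Psi$ project onto the support of the $YZ$ marginal of $\ket{\Psi}=\sum_m\sqrt{\lambda_m}\ket{\varphi_m}^{XY}\ket{m}^Z$. Then
\begin{equation}
\E\tr\bigl[\Pi_\Psi(I^Y\otimes\Lambda^Z)\bigr]\le\dim\cH^X\sum_m\lambda_m^2 .
\end{equation}
\end{lemma}

The proof combines Chebyshev's sum inequality with the exchange argument which shows that symmetric concave functions are Schur-concave~\cite{MOA}. The function here is an expected log-determinant, and we need only its gradient.

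\begin{proof}
Regard $\ket{\varphi_m}$ as a matrix $G_m:\cH^X\to\cH^Y$, and put
\[
G=\sum_m\sqrt{\lambda_m}\,G_m\otimes\ket{m},\qquad
\Gamma=G^\dagger G=\sum_m\lambda_mG_m^\dagger G_m,\qquad
g_m=\E\tr[G_m^\dagger G_m\Gamma^{-1}]\ge0 .
\]
The $YZ$ marginal of $\ket{\Psi}$ is $GG^\dagger$, so $\Pi_\Psi=G\Gamma^{-1}G^\dagger$. Thus
\begin{equation}
\E\tr\bigl[\Pi_\Psi(I\otimes\Lambda)\bigr]=\sum_m\lambda_m^2g_m,\qquad
\sum_m\lambda_mg_m=\E\,{\rm rank}\,\Gamma\le\dim\cH^X. \label{E:g}
\end{equation}
In particular, every $g_m$ is finite.

Fix $m$ and $n$, and let $\Gamma'$ be $\Gamma$ with $G_m$ and $G_n$ exchanged. Both operators have kernel $\bigcap_a\ker G_a$, and we work on their common support. The pair $(\Gamma,\Gamma')$ has the same distribution as $(\Gamma',\Gamma)$. Hence
\begin{align*}
(\lambda_m-\lambda_n)(g_m-g_n)&=\E\tr[(\Gamma-\Gamma')\Gamma^{-1}]
=\tfrac12\,\E\tr\bigl[(\Gamma-\Gamma')(\Gamma^{-1}-\Gamma'^{-1})\bigr]\\
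&=-\tfrac12\,\E\bigl\|\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}\bigr\|_2^2\le0 .
\end{align*}
Multiplying by $\lambda_m\lambda_n$ and summing over $m$ and $n$ gives $\sum_m\lambda_m^2g_m\le(\sum_m\lambda_m^2)(\sum_n\lambda_ng_n)$. The claim follows from Eq.~\eqref{E:g}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:HP}}

\begin{proof}
Let $D=2^{N+k-\ell}$ be the dimension of $S_{\rm in}$. Take a Schmidt decomposition $\ket{\xi}=\sum_m\sqrt{\lambda_m}\ket{m}^{B_{\rm in}}\ket{m}^{B_{\rm rad}}$ with all $\lambda_m>0$, so that $\sum_m\lambda_m^2=2^{-H_2}$. Then $\tau_j$ is the $S_{\rm rad}B_{\rm rad}$ marginal of
\[
\ket{\Psi_j}=\sum_m\sqrt{\lambda_m}\;U\ket{j_W,m}\otimes\ket{m}^{B_{\rm rad}}.
\]

Fix $i\ne j$, and condition on the restriction $U_i$ of $U$ to $\ket{i_W}\otimes\cH^{B_{\rm in}}$. This determines $\Pi_i$. Let $Q$ project onto the orthogonal complement of the range of $U_i$; its rank is $(d-1)2^N$. Given $U_i$, the rest of $U$ is a Haar random isometry onto the range of $Q$. Therefore
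\[
\E\bigl[\,U\ketbra{j_W,m}{j_W,n}U^\dagger\,\big|\,U_i\bigr]=\frac{\delta_{mn}\,Q}{(d-1)2^N},
\qquad
\E\bigl[\,\ketbra{\Psi_j}{\Psi_j}\,\big|\,U_i\bigr]=\frac{Q\otimes\xi^{B_{\rm rad}}}{(d-1)2^N}.
\]
Using $Q\le I^S$ and tracing out $S_{\rm in}$, we obtain
\begin{equation}
\E\tr[\Pi_i\tau_j]\le\frac{D}{(d-1)2^N}\,\E\tr\bigl[\Pi_i(I^{S_{\rm rad}}\otimes\xi^{B_{\rm rad}})\bigr]\le\frac{D^2\,2^{-H_2}}{(d-1)2^N}.
\end{equation}
The last step is Lemma~\ref{L:support} with $(X,Y,Z)=(S_{\rm in},S_{\rm rad},B_{\rm rad})$ and $\ket{\varphi_m}=U\ket{i_W,m}$. These vectors have a permutation-invariant distribution by the invariance of the Haar measure.

There are $d(d-1)$ pairs $i\ne j$, so Proposition~\ref{P:PGM} gives
\[
\E[\Delta_W]\le D^2\,2^{-N-H_2}=4^{\ell_{\rm th}-\ell},
\]
which is Eq.~\eqref{E:HPc}. For MUBs, Corollary~\ref{C:sharp} and Jensen's inequality give $\E[\Delta_{\rm q}]\le(3\,\E[\Delta_E]+2\,\E[\Delta_F])^{1/2}$, and Eq.~\eqref{E:HPq} follows.
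\end{proof}

\section{Conclusions and outlooks}\label{S:end}

The error bound for the C-to-Q decoder follows from the identity~\eqref{E:key} and the splitting~\eqref{E:split}. The identity also explains the complementarity term. In effect, the decoder tests the outcome of $M_F$ against the flat vector $\ket{u_l}$, whereas $\Delta_F$ tests it against $\ket{l_F}$. The term $\Xi'$ is the cost of this mismatch.

Two questions remain open here. We have not found the optimal bound in trace distance, since Eq.~\eqref{E:FvG} need not be tight. Also, our proof of Theorem~\ref{T:HP} conditions on a block of a Haar random unitary, so it does not show whether the same bounds hold for unitary designs.

\end{document}
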